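# Distributed quantile regression beyond the oracle regime: Gaussian approximation of the surrogate loss estimator when $p=o(n)$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hu et al. (2021, *Neurocomputing*) showed that the unsmoothed surrogate loss estimator for quantile regression is asymptotically normal when the number of machines $K$ and the dimension $p$ are fixed. We study the same estimator, computed exactly and started from the master's own fit, for arbitrary $K\ge2$ and $p=o(n)$, where $n$ is the local sample size. We assume i.i.d. data, sub-Gaussian covariates, a bounded Lipschitz conditional error density and a nondegenerate Hessian. After any fixed or slowly growing number $B$ of rounds, the estimator equals the pooled estimator plus an independent, explicit, conditionally Gaussian vector, up to a term of smaller order. This yields a studentized central limit theorem with no restriction on $K$ and no additional communication. It covers every contrast for bounded $p$ or a Gaussian design with independent errors, and suitably random contrasts in general. For an arbitrary number of rounds we find the exact order of the error, and prove that the estimator is equivalent to the pooled one in prediction norm if and only if $K=o\{(n/p)^{1-2^{-B}}\}$.

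*MSC:* 62F12, 62J05, 62E20

*Keywords:* Asymptotic normality; Communication-efficient; Distributed computing; Growing dimension; Quantile regression

## 1. Introduction

When $N=nK$ observations are spread over $K$ machines, an estimator must be judged by the communication it needs as well as by its accuracy. Divide-and-conquer methods communicate once, but averaging does not reduce the bias of the local fits. The communication-efficient surrogate likelihood (CSL) method [1–3] instead lets a master machine minimize its own loss after a linear correction built from the gradients of all machines. Hu, Jiao, Liu, Shi and Wu [4] carried this method over to quantile regression (QR) by using subgradients. Their main theorem gives asymptotic normality after one round, and they remark that the covariance is that of the pooled, or oracle, estimator when the method starts from the master's own fit. Their argument keeps $K$ and $p$ fixed and treats the starting value as nonrandom. It leaves open how many machines the oracle property tolerates, and what the distribution is once that property fails.

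In this paper we address both questions for $p=o(n)$. We assume i.i.d., possibly heteroscedastic data with sub-Gaussian covariates and a regular conditional density (conditions C1–C4 below).

- For every $K\ge2$ and a fixed or slowly growing number of rounds, the differences between the iterates and the pooled estimator are approximated by an explicit Markov chain with Gaussian transitions. The chain is independent of the pooled sample (Theorem 1).
- For any number $B$ of rounds, the error has exact order $(p/N)^{1/2}+(p/n)^{1-2^{-B-1}}$. The oracle property holds if and only if $K=o\{(n/p)^{1-2^{-B}}\}$ (Theorem 2).
- For fixed $B$, and somewhat beyond, a variance estimator computed on the master gives normal limits for any $K$, for the contrasts listed in Theorem 3.
- For fixed $B$ and $p\to\infty$, the approximating law is Gaussian with a deterministic covariance. For Gaussian designs with independent errors, the variance factor $D$ of [4] has a closed form (Theorem 4).

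The main difficulty is that every round reuses the same data. We condition on the pooled sample and regard its allocation to machines as the source of randomness. Each round is then driven by the observations whose pooled residuals lie in one band, and different rounds have disjoint bands. This produces the independence that the algorithm appears to lack.

Several approaches to distributed QR have been analyzed. For fixed $p$, Volgushev et al. [5] showed that averaging has the oracle law if $K=o(\sqrt N/\log N)$, and that $K=o(\sqrt N)$ is necessary in the worst case. Chen et al. [6] and Tan et al. [7] smooth the loss and iterate until the distributed error is negligible. In [7] this takes of order $\log K/\log(n/p)$ rounds. For unsmoothed losses, Wang and Lian [8] give upper bounds for a penalized surrogate estimator, and Chen et al. [9] do so for a closely related subgradient iteration. Recently, Chen et al. [10] bounded the fluctuation of subgradient increments over distance $d$ by $(da_n)^{1/2}+a_n$, where $a_n=p\log n/n$. Iterating such a bound gives our exponent as an upper bound, with logarithmic losses, so the exponent itself is not new. To our knowledge, the limit law, the matching lower bounds and inference outside the oracle regime are new for this estimator. The one-round law is related to the second-order laws of Kiefer [11] and of Arcones and Mason [12], which concern fixed dimension.

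Section 2 describes the model and Section 3 the algorithm. The theorems are stated in Section 4 and illustrated in Section 5. Section 6 concludes, and the proofs are in the Appendix.

## 2. Distributed quantile regression for massive data

Fix $\tau\in(0,1)$ and consider the model

$$y=x^\top\beta_0+\varepsilon,\qquad \Pr(\varepsilon\le0\mid x)=\tau,\qquad x\in\mathbb R^p. \tag{1}$$

Machine $k$ holds $(x_{ki},y_{ki})$, $i=1,\dots,n$. All $N=nK$ observations are i.i.d. from (1). With $\rho_\tau(u)=u\{\tau-I(u\le0)\}$, the local and global losses are

$$L_k(\beta)=\frac1n\sum_{i=1}^n\rho_\tau(y_{ki}-x_{ki}^\top\beta),\qquad T_N(\beta)=\frac1K\sum_{k=1}^KL_k(\beta).$$

The pooled estimator $\widehat\beta_N$ minimizes $T_N$, with ties broken by any measurable rule that ignores the order of the observations.

As in [4], fix $\xi\in[\tau-1,\tau]$ and let $\psi_\tau(u)$ equal $\tau$, $\xi$ or $\tau-1$ according as $u>0$, $u=0$ or $u<0$. Put

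$$\nabla L_k(\beta)=-\frac1n\sum_{i=1}^n x_{ki}\psi_\tau(y_{ki}-x_{ki}^\top\beta),\qquad \nabla T_N=\frac1K\sum_{k=1}^K\nabla L_k .$$

The first machine is the master. The surrogate loss at a current value $\beta^b$ is

$$\widetilde L_b(\beta)=L_1(\beta)+\langle\nabla T_N(\beta^b)-\nabla L_1(\beta^b),\beta\rangle. \tag{2}$$

## 3. Algorithm

We analyze Algorithm 2 of [4] with each minimization carried out exactly.

**Algorithm 1.** Distributed QR with a variance estimate.

1. The master computes a minimizer $\beta^0$ of $L_1$.
2. For $b=0,\dots,B-1$, it broadcasts $\beta^b$, collects the vectors $\nabla L_k(\beta^b)$, and computes a minimizer $\beta^{b+1}$ of (2).
3. It outputs $\widetilde\beta_N=\beta^B$ and the matrix $\widehat\Omega$ in (3).

The estimator in the main theorem of [4] corresponds to $B=1$. Among the minimizers we take a basic solution, that is, one that fits exactly $p$ master observations with linearly independent covariates. If there are several, we take the one whose index set is lexicographically first. If there is none, the algorithm stops with an arbitrary output. The proofs show that this has probability tending to zero.

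The variance estimate uses only the master's data:

$$\widehat\Omega=\widehat\Sigma_1^{-1}\{\tau(1-\tau)\widehat\Sigma_0+(K-1)\widehat\Gamma\}\widehat\Sigma_1^{-1}, \tag{3}$$

where, with $h=(p/n)^{1/3}$,

$$\widehat\Sigma_0=\frac1n\sum_{i}x_{1i}x_{1i}^\top,\qquad \widehat\Sigma_1=\frac1{2nh}\sum_ix_{1i}x_{1i}^\top I(|y_{1i}-x_{1i}^\top\beta^0|\le h),$$

$$\widehat\Gamma=\frac1n\sum_ix_{1i}x_{1i}^\top\big|I(y_{1i}\le x_{1i}^\top\beta^B)-I(y_{1i}\le x_{1i}^\top\beta^{B-1})\big|.$$

Here $\widehat\Sigma_1$ is Powell's estimator [13]. The additional term $\widehat\Gamma$ collects the observations whose residuals changed sign in the last round.

## 4. Asymptotic properties

Limits are taken as $n\to\infty$. The numbers $p,K,B$ and the law of $(x,y)$ may depend on $n$, but the positive constants $\nu,\bar f,\underline f$ may not.

**C1** $\Sigma_0=\mathrm E(xx^\top)$ is positive definite, and $\mathrm E\exp\{(a^\top x)^2/(\nu^2a^\top\Sigma_0a)\}\le2$ for all $a\ne0$.

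**C2** Given $x$, the error has a density with $f(t|x)\le\bar f$ and $|f(t|x)-f(0|x)|\le\bar f|t|$ for all $t$.

**C3** $\Sigma_1=\mathrm E\{f(0|x)xx^\top\}\succeq\underline f\,\Sigma_0$.

**C4** $K\ge2$, $B\ge1$ and $p/n\to0$.

Conditions C1 and C2 ask more of the tails and the density than [4] does. Conditions C1–C3 follow from those used in [7].

Write $\|u\|_\Sigma=(u^\top\Sigma_0u)^{1/2}$, and write $X\asymp_Pr$ if both $X/r$ and $r/X$ are $O_P(1)$. Set

$$\kappa=\frac pn,\qquad\sigma=\sqrt{\frac pN},\qquad\gamma=\frac1n-\frac1N,$$

$$m_b=\kappa^{-2^{-b-1}},\qquad r_b=\kappa m_b=\kappa^{1-2^{-b-1}},\qquad\lambda_b=\log\frac{r_b+\sigma}{\kappa}.$$

Let $\Gamma(u)=\mathrm E\{f(0|x)\,|x^\top u|\,xx^\top\}$. Define a Markov chain in $\mathbb R^p$ by

$$W_0\sim \mathrm N\big(0,\gamma\tau(1-\tau)\Sigma_1^{-1}\Sigma_0\Sigma_1^{-1}\big),\qquad W_{b+1}\mid W_b\sim\mathrm N\big(0,\gamma\Sigma_1^{-1}\Gamma(W_b)\Sigma_1^{-1}\big). \tag{4}$$

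**Theorem 1.** *Assume C1–C4 and*

$$2^B\log\log\{e^e+n/(pK)\}=o\{\log(n/p)\}, \tag{5}$$

*which holds in particular for fixed $B$. On a suitable probability space there is a chain with law (4), independent of the unordered pooled sample, such that with probability tending to one*

$$\|\beta^b-\widehat\beta_N-W_b\|_\Sigma\le\lambda_b^7r_{b+1},\qquad b=0,\dots,B. \tag{6}$$

*Moreover, $\|W_B\|_\Sigma\asymp_Pr_B$, whereas $\lambda_B^7r_{B+1}=r_Bm_B^{-1/2+o(1)}=o(r_B)$.*

**Theorem 2.** *Under C1–C4, with no further restriction on $K$ or $B$,*

$$\|\widetilde\beta_N-\beta_0\|_\Sigma\asymp_P\sqrt{p/N}+(p/n)^{1-2^{-B-1}}.$$

*The oracle property $\|\widetilde\beta_N-\widehat\beta_N\|_\Sigma=o_P(\sqrt{p/N})$ holds if and only if*

$$K=o\{(n/p)^{1-2^{-B}}\}. \tag{7}$$

**Theorem 3.** *Assume C1–C4 and $\min\{Kp/n,\ 2^B/\log(n/p)\}\to0$, which holds for every $K$ if $B$ is fixed. Then*

$$\frac{\sqrt N\,a^\top(\widetilde\beta_N-\beta_0)}{(a^\top\widehat\Omega a)^{1/2}}\xrightarrow{d}\mathrm N(0,1) \tag{8}$$

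*for every sequence of contrasts $a\neq0$ of one of the following kinds, where $c,C>0$ and $\alpha<1$ are constants.*

(i) *$a$ is possibly random, independent of the data, and $\mathrm E\{aa^\top/(a^\top\Sigma_0^{-1}a)\}\preceq(C/p)\Sigma_0$.*

(ii) *$a$ is deterministic and supported on a block of at least $cp$ covariates. This block is centered Gaussian and independent of the vector formed by $\varepsilon$ and the remaining covariates.*

(iii) *$a$ is deterministic, $p\le m_B^\alpha$, and $\Gamma(u)\succeq c\|u\|_\Sigma\Sigma_0$ for all $u$.*

For the last theorem, put $\Lambda_0=\tau(1-\tau)\Sigma_0$ and

$$\Lambda_{b+1}=(2\gamma/\pi)^{1/2}\,\mathrm E\big\{f(0|x)(x^\top\Sigma_1^{-1}\Lambda_b\Sigma_1^{-1}x)^{1/2}xx^\top\big\}.$$

**Theorem 4.** *Assume C1–C4, let $B$ be fixed and let $p\to\infty$. On a suitable probability space there is a vector*

$$Y\sim\mathrm N\big(0,\ \Sigma_1^{-1}\{\tau(1-\tau)\Sigma_0+(K-1)\Lambda_B\}\Sigma_1^{-1}\big)$$

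*with $\|\sqrt N(\widetilde\beta_N-\beta_0)-Y\|_\Sigma=o_P(\|Y\|_\Sigma)$. If also $x\sim\mathrm N(0,\Sigma_0)$ is independent of $\varepsilon$, then for every deterministic sequence $a\ne0$,*

$$\frac{\sqrt N\,a^\top(\widetilde\beta_N-\beta_0)}{(D\,a^\top\Sigma_1^{-1}\Sigma_0\Sigma_1^{-1}a)^{1/2}}\xrightarrow{d}\mathrm N(0,1),$$

*where*

$$D=\tau(1-\tau)+(K-1)\{\tau(1-\tau)\}^{2^{-B}}\Big\{\frac{2(K-1)p}{\pi N}\Big\}^{1-2^{-B}}. \tag{9}$$

**Remark 1.** By (7), one round tolerates $K=o\{(n/p)^{1/2}\}$ and two rounds tolerate $K=o\{(n/p)^{3/4}\}$. With $\lceil\log_2\log(n/p)\rceil$ rounds the range is $K=o(n/p)$, and further rounds do not enlarge it. For fixed $p$ and $B$, the unsmoothed surrogate method therefore tolerates fewer machines than averaging does under the conditions of [5].

**Remark 2.** For bounded $p$, case (i) of Theorem 3 contains every deterministic contrast. For any $p=o(n)$, it contains a uniformly chosen coordinate if $\Sigma_0$ has bounded condition number. The average coverage of the $p$ coordinatewise intervals then tends to the nominal level. Case (ii) allows an intercept and heteroscedasticity in the remaining covariates.

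## 5. Examples

### 5.1. Sample quantiles

Let $x=1$, and let $Z_0,Z_1,\dots$ be independent standard normal variables. For fixed $B$ and any $K\ge2$, Theorem 1 gives

$$f(0)\,\gamma^{-1+2^{-B-1}}(\widetilde\beta_N-\widehat\beta_N)\xrightarrow{d}\{\tau(1-\tau)\}^{2^{-B-1}}Z_0\prod_{j=1}^B|Z_j|^{2^{-j}}.$$

For $B=1$ the limit is Kiefer's law for the Bahadur remainder [11]. If $B\to\infty$ subject to (5), the limit is the infinite product. This is the marginal law of infinitely iterated Brownian motion, which has density $e^{-2|t|}$ [14]. Thus a random normalization is needed in (8) when $p$ is fixed and $K$ is large.

### 5.2. The threshold for one round

Take a Gaussian design with independent errors, $\tau=1/2$, $B=1$, $p\to\infty$ and $K\sqrt{p/n}\to1$. By (9), $D/\{\tau(1-\tau)\}\to1+\sqrt{8/\pi}\approx2.60$. A nominal 95% interval based on the oracle variance has limiting coverage of about 78%. The interval based on (8) has limiting coverage 95%.

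## 6. Conclusions

Under C1–C4, we have found the exact error order and the exact oracle range of the unsmoothed surrogate estimator. Under (5) we have also found the law of its difference from the pooled estimator. With a fixed number of rounds, the variance correction (3) makes inference valid for any number of machines.

Two questions remain. When both $K\gtrsim n/p$ and $2^B\gtrsim\log(n/p)$, we prove that the error has order $p/n$ but do not identify its law. For general designs with large $p$, our approximation holds in prediction norm and does not give normality of every individual contrast.

## Appendix A. Proofs

### A.1. Notation and lemmas

Replace $x,y,\beta,a$ by $\Sigma_0^{-1/2}x,\ \varepsilon,\ \Sigma_0^{1/2}(\beta-\beta_0),\ \Sigma_0^{-1/2}a$. The iterates, the law (4) and the statistic (8) are equivariant under this change. We may therefore assume $\Sigma_0=I_p$ and $\beta_0=0$. Write $H=\Sigma_1$, $\widehat\beta=\widehat\beta_N$ and $\psi=\tau-I(y\le0)$.

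The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $\|\cdot\|_F$ and $\|\cdot\|_*$ denote the Frobenius and trace norms. Constants $c,C$ depend only on $\tau$ and the constants in the assumptions. Inequalities are asserted for large $n$.

Let $P$ be the law of $(x,y)$, and let $\mathbb P_1$ and $\mathbb P_N$ be the empirical measures of the master and of the pooled sample. Random parameters are held fixed under $P$. Put

$$G_j(\beta)=\mathbb P_j[x\{I(y\le x^\top\beta)-\tau\}],\qquad j\in\{1,N\}.$$

If $\|\beta\|,\|\beta'\|\le R$ and $\chi=I(y\le x^\top\beta)-I(y\le x^\top\beta')$, then C1, C2 and Hölder's inequality give

$$\|P[x\chi]-H(\beta-\beta')\|+\|P[xx^\top|\chi|]-\Gamma(\beta-\beta')\|\le CR\|\beta-\beta'\|. \tag{A.1}$$

Likewise $\|\Gamma(u)-\Gamma(u')\|\le C\|u-u'\|$.

We use three published facts.

**(F1)** The empirical second moment matrix of $l\ge p$ i.i.d. isotropic sub-Gaussian vectors is within $O_P(\sqrt{p/l})$ of $I_p$ [15, Theorem 5.39].

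**(F2)** For positive semidefinite matrices, $\|A^{1/2}-S^{1/2}\|_F^2\le\|A-S\|_*$ [16].

**(F3)** Let $\mathcal G$ be a VC-subgraph class of index at most $v$ with bounded envelope $F$. Suppose $\sup_{g\in\mathcal G}Pg^2\le\delta\le PF^2$, and put $L=\log(ePF^2/\delta)$. Then, for $l$ i.i.d. observations,

$$\mathrm E\sup_{g\in\mathcal G}\Big|\sum_{i\le l}\{g(x_i,y_i)-Pg\}\Big|\le C\{(lv\delta L)^{1/2}+v\|F\|_\infty L\}.$$

This is [17, Corollary 5.1] combined with [18, Theorem 2.6.7]. Our classes have finite-dimensional parametrizations, and we do not discuss measurability further.

For $R,\delta\in[\kappa,1]$, let $\mathcal A(R,\delta)$ consist of the sets $A\subset\mathbb R^{p+1}$ that are intersections of at most four open or closed half-spaces and satisfy:

- $A\subset\{|y|\le R\max(1,|a_1^\top x|,|a_2^\top x|)\}$ for some $\|a_1\|,\|a_2\|\le1$;
- $P[\{1+(a^\top x)^4\}I_A]\le\delta$ for all $\|a\|\le1$.

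This class contains the wedges $\{x^\top\beta'<y\le x^\top\beta\}$ with $\|\beta\|,\|\beta'\|\le R$ and $C\|\beta-\beta'\|\le\delta$. It contains the slabs $\{|y-x^\top\beta|\le d\}$ with $\|\beta\|+d\le R$ and $Cd\le\delta$. It also contains their intersections with two further half-spaces. For a signed measure $Q$, define

$$\|Q\|_{R,\delta}=\sup\big\{|Q[(a^\top x)^jI_A]|:A\in\mathcal A(R,\delta),\ \|a\|\le1,\ j\in\{0,1,2\}\big\}.$$

The hyperplanes $\{y=x^\top\beta\}$ are $P$-null slabs, and $|t|\le1+t^2$. Hence, for $\|\beta\|\le R$,

$$\|g-G_1(\beta)\|\le2\|\mathbb P_1-P\|_{R,\kappa}\quad\text{for all }g\in\partial L_1(\beta). \tag{A.2}$$

The same holds for $T_N$, $G_N$ and $\mathbb P_N$.

The first lemma is a local form of increment bounds such as [10, Theorem 3]. Its logarithm involves $R/\kappa$ instead of $n$, which is what makes (7) exact for every $B$.

**Lemma 1.** *Let $\mathbb P$ be the empirical measure of $l\le n$ i.i.d. observations, and let $\ell=\log(eR/\kappa)$. Then*

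$$\frac ln\,\mathrm E\|\mathbb P-P\|_{R,\delta}\le C\Big\{\Big(\frac ln\kappa\delta\ell\Big)^{1/2}+\kappa\ell^2\Big\}.$$

*The bound for $l=n$ also holds for $\mathrm E\|\mathbb P_N-P\|_{R,\delta}$.*

*Proof.* Let $c_0=1/(32\nu^2)$, $t^2=\max(1,2/c_0)\ell$ and $\theta(y)=\max(t,|y|/R)$. Define the convex function

$$\Psi(a)=\sum_{i\le l}\{2|a^\top x_i|-\theta(y_i)\}_+^2.$$

Doubling a $1/2$-net of the sphere gives at most $5^p$ points of norm 2 whose convex hull contains the unit ball. At such a point, $w=2|a^\top x|$ satisfies $\mathrm Ee^{2c_0w^2}\le2$. Since $w>\theta(y)$ forces $w>t$ and $|y|<Rw$,

$$\mathrm Ee^{c_0\{w-\theta(y)\}_+^2}-1\le2\bar fR\,\mathrm E\{we^{c_0w^2}I(w>t)\}\le CRe^{-c_0t^2/2}\le C\kappa.$$

Thus $\mathrm Ee^{c_0\Psi(a)}\le e^{Cp}$ at each of these points. Convexity and Jensen's inequality give $\mathrm E\sup_{\|a\|\le1}\Psi(a)\le Cp$.

Split $(a^\top x)^jI_A$ according to the set $E_a=\{|a^\top x|\le t,\ |y|\le Rt\}$. On $A\setminus E_a$, the number $w'=\max(|a^\top x|,|a_1^\top x|,|a_2^\top x|)$ exceeds $t\geq1$, and $|y|\le Rw'$. Hence $|a^\top x|^j\le w'^2\le\{2w'-\theta(y)\}_+^2$ there. The sum of these parts over the sample is at most $3\sup_{\|a\|\le1}\Psi(a)$, so their expected centered supremum is at most $Cp$.

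The subgraphs of the functions $(a^\top x)^jI_{A\cap E_a}$, with height variable $z$, are Boolean combinations of boundedly many half-spaces in $(x,y,z,|z|^{1/2})$. Their VC index is therefore at most $Cp$. Their second moments are at most $\delta$, and $F=t^2I(|y|\le Rt)+\delta^{1/2}$ is an envelope. In (F3) we have $L\le C\ell$ and $\|F\|_\infty\le C\ell$, which gives the bound. The claim for $\mathbb P_N$ follows by averaging over machines. ∎

The next lemma uses the martingale embedding method of Eldan, Mikulincer and Zhai [19].

**Lemma 2.** *Let $\omega_i$ be i.i.d. Bernoulli$(q)$, let $v_i\in\mathbb R^p$ be fixed, and put $X=\sum_i(\omega_i-q)v_i$. For any $S\succeq0$ there is a coupling with $Z\sim\mathrm N(0,I_p)$ such that*

$$\mathrm E\|X-S^{1/2}Z\|^2\le C\Big(pq\sum_i\|v_i\|^4\Big)^{1/2}+2p\|\operatorname{Cov}X-S\|.$$

*Proof.* Realize $\omega_i-q$ as the value of a Brownian motion at its exit time $T_i$ from $(-q,1-q)$, independently over $i$. Then $\mathrm ET_i=q(1-q)$, and $\mathrm ET_i^3\le Cq$ by the Burkholder–Davis–Gundy inequality. Hence $\Pr(T_i>t)\le Cq\min(t^{-1},t^{-3})$.

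Put $A_t=\sum_iv_iv_i^\top I(T_i>t)$. On an extended space, $X=\int_0^\infty A_t^{1/2}dw_t$ for a $p$-dimensional Brownian motion $w$. The vector $X'=\int_0^\infty(\mathrm EA_t)^{1/2}dw_t$ is Gaussian with covariance $\operatorname{Cov}X$. Itô's isometry, (F2) and $\|\cdot\|_*\le\sqrt p\|\cdot\|_F$ give

$$\mathrm E\|X-X'\|^2\le\int_0^\infty\Big\{p\Pr(T_1>t)\sum_i\|v_i\|^4\Big\}^{1/2}dt\le C\Big(pq\sum_i\|v_i\|^4\Big)^{1/2}.$$

Write $X'=(\operatorname{Cov}X)^{1/2}Z$ and apply (F2) again. ∎

Optimal couplings can be chosen measurably in the parameters [20, Corollary 5.22]. We may therefore apply Lemma 2 conditionally, generating $Z$ from $X$ and an auxiliary independent random variable.

**Lemma 3.** *Let $\Phi$ be finite and convex on $\mathbb R^p$. Suppose that $\|g-Hu+w\|\le\eta$ whenever $\|u\|\le d$ and $g\in\partial\Phi(u)$, and that $\|w\|+\eta<\underline fd$. Then the minimizers of $\Phi$ form a nonempty compact set, and each satisfies $\|u\|<d$ and $\|Hu-w\|\le\eta$.*

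*Proof.* On the sphere $\|u\|=d$ we have $u^\top g>0$, so $\Phi$ increases strictly along each ray from the sphere outward. At a minimizer, take $g=0$. ∎

For $L_1$ and for (2), an extreme point of this compact set is a basic solution.

**Lemma 4.** *We have*

$$H\beta^0=\mathbb P_1[x\psi]+O_P\{\kappa^{3/4}\log(1/\kappa)\},\qquad H\widehat\beta=\mathbb P_N[x\psi]+O_P\{\sigma^{3/2}\log(1/\sigma)\}.$$

*There is $V\sim\mathrm N(0,\tau(1-\tau)H^{-2}/N)$, a function of the pooled sample and auxiliary randomness, with $\|\widehat\beta-V\|=O_P\{\sigma^{3/2}\log(1/\sigma)\}$.*

*Proof.* Apply Lemma 3 to $L_1$ with $d=\kappa^{1/2}\log(1/\kappa)$ and $w=\mathbb P_1[x\psi]=O_P(\kappa^{1/2})$. By (A.1), (A.2) and Lemma 1, we may take

$$\eta=Cd^2+C\|\mathbb P_1-P\|_{d,Cd}=O_P\{\kappa^{3/4}\log(1/\kappa)\}.$$

The same argument with $N$ in place of $n$ gives the second expansion.

Given the covariates, the indicators $I(y_i\le0)$ are i.i.d. Bernoulli$(\tau)$. Apply Lemma 2 with $v_i=-x_i/N$ and $S=\tau(1-\tau)I_p/N$. By (F1) and $P\|x\|^4\le Cp^2$, the conditional mean squared error is $O_P(\sigma^3)$. ∎

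Put $\Gamma_b=\Gamma(W_b)$ for $b\ge0$, and $\Gamma_{-1}=\tau(1-\tau)I_p$. Note that $r_{-1}=1$ and $r_{b+1}^2=\kappa r_b$.

**Lemma 5.** *Uniformly in $b\ge0$ and $\eta\in(0,1)$, we have $\mathrm E\|W_b\|^2\le Cr_b^2$, and the expected number of eigenvalues of $\Gamma_b$ below $\eta r_b$ is at most $Cp/\log(1/\eta)$. Consequently $\|W_B\|\asymp_Pr_B$. If $V$ is independent of the chain, then $\|V+W_B\|\asymp_P\sigma+r_B$.*

*Proof.* We have $\mathrm E\|W_0\|^2\le C\kappa$ and $\mathrm E\|W_{b+1}\|^2\le C\kappa\,\mathrm E\|W_b\|$. The first claim follows by induction.

For the second, let $z=f(0|x)^{1/2}H^{-1/2}x$, so that $P[zz^\top]=I_p$. Let $P_*$ be the probability measure with density $\|z\|^2/p$ with respect to $P$. Put $M_b=H^{-1/2}\Gamma_bH^{-1/2}$, with eigenvalues $\mu_j$ and orthonormal eigenvectors $v_j$.

For $b\ge0$ we have $\mu_j=P[(v_j^\top z)^2|x^\top W_b|]$. Applying Jensen's inequality and summing over $j$ gives a form of Ball's determinant inequality [21]:

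$$p^{-1}\log\det M_b\ge P_*\log|x^\top W_b|.$$

Jensen's inequality with weights $(v_j^\top z)^2/\|z\|^2$, followed by convexity of $t\log t$, gives for $b\ge-1$

$$P_*\log(z^\top M_bz)\ge P_*\log\|z\|^2+p^{-1}\log\det M_b\ge\log p+p^{-1}\log\det M_b.$$

For fixed $x$ with $z\neq0$, the variable $x^\top W_{b+1}$ is conditionally centered normal with variance at least $\gamma z^\top M_bz/\bar f$. Also $\gamma p\ge\kappa/2$. Hence $d_b=p^{-1}\mathrm E\log\det M_b$ satisfies

$$d_{b+1}\ge-C+\tfrac12\log\kappa+\tfrac12d_b,\qquad d_{-1}\ge-C.$$

Fubini's theorem applies because the positive parts are integrable. It follows that $d_b\ge\log r_b-C$ uniformly in $b$. Thus the average logarithm of the eigenvalues of $\Gamma_b/r_b$ has mean at least $-C$. The average of their positive parts has mean at most $\mathrm E\|\Gamma_b\|/r_b\le C$. The average of their negative parts therefore has bounded mean, which proves the second claim.

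With probability at least $1-C/\log(1/\eta)$, at least half the eigenvalues of the conditional covariance of $W_B$ are at least $c\eta r_B^2/p$. On this event, $\|W_B\|^2$ conditionally dominates $c\eta r_B^2\chi^2_{\lceil p/2\rceil}/p$ in distribution. The same argument applies to $V+W_B$, with $\sigma^2+r_B^2$ in place of $r_B^2$. ∎

### A.2. Proof of Theorem 1

The definitions give

$$m_{b+1}^2=m_b,\qquad r_b+\sigma\le2\kappa^{1/2}\le2/m_b,\qquad\lambda_{b+1}\le\lambda_b\le2\lambda_{b+1},\qquad\lambda_b\ge\log m_b.$$

Condition (5) implies $m_B\to\infty$ and $\log\lambda_B=o(\log m_B)$. Therefore

$$\sum_{b=0}^B\frac1{\lambda_b}\le\frac2{\log m_B}\to0,\qquad\max_{0\le b\le B}\frac{\log\lambda_b}{\log m_b}\to0. \tag{A.3}$$

In particular, each fixed power of $\lambda_b$ is eventually smaller than each fixed positive power of $m_b$, uniformly in $b\le B$. With Lemma 5, this proves the last sentence of the theorem. It remains to prove (6). Put

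$$u_b=\beta^b-\widehat\beta,\qquad h_b=\lambda_b^2r_b,\qquad R_b=4\lambda_b^2(r_b+\sigma).$$

*Step 1: construction of the chain.* Let $\mathcal D=(x_i,y_i)_{i\le N}$ be an i.i.d. sample, and let $U_i$ be i.i.d. uniform on $(0,1)$ and independent of $\mathcal D$. Fill the machines in increasing order of $U_i$. The resulting array has the required law, and $\widehat\beta$ is a function of $\mathcal D$.

Put $q=1/K$ and $\omega_i=I(U_i\le q)$. The master's index set and $\{i:\omega_i=1\}$ are nested. Their symmetric difference $J$ is independent of $\mathcal D$, and $\mathrm E|J|^2\le n$. Let $\mathbb Q$ put mass $1/n$ on each observation indexed by $J$. For every function $\phi$,

$$(\mathbb P_1-\mathbb P_N)\phi=\frac1n\sum_{i\le N}(\omega_i-q)\phi(x_i,y_i)\pm\mathbb Q\phi. \tag{A.4}$$

Write $\widehat\varepsilon=y-x^\top\widehat\beta$ and $\chi_u=I(\widehat\varepsilon\le x^\top u)-I(\widehat\varepsilon\le0)$. Define recursively

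$$\phi_0=x\psi\,I(|\widehat\varepsilon|>h_0),\qquad\phi_{b+1}=x\chi_{W_b}I(h_{b+1}<|\widehat\varepsilon|\le h_b),$$

$$X_b=\frac1n\sum_{i\le N}(\omega_i-q)\phi_b(x_i,y_i),$$

where $W_b$ is obtained from $X_b$ as follows.

The bands of $|\widehat\varepsilon|$ in $\phi_0,\phi_1,\dots$ are disjoint and determined by $\mathcal D$. Let $\mathcal F_{b-1}$ be generated by $\mathcal D$, the $\omega_i$ in the bands of $\phi_0,\dots,\phi_{b-1}$, and the auxiliary variables used for $W_0,\dots,W_{b-1}$. Given $\mathcal F_{b-1}$, the function $\phi_b$ is fixed and the $\omega_i$ in its band are i.i.d. Bernoulli$(q)$. The conditional covariance of $X_b$ is $\gamma\mathbb P_N[\phi_b\phi_b^\top]$.

Apply Lemma 2 with $S=\gamma\Gamma_{b-1}$ to obtain $Z_b$, and set

$$W_b=\gamma^{1/2}H^{-1}\Gamma_{b-1}^{1/2}Z_b.$$

Given $\mathcal F_{b-1}$, the vector $Z_b$ is standard normal. So the $Z_b$ are i.i.d. and independent of $\mathcal D$, and the chain has law (4). Moreover $\mathrm E(\|X_b-HW_b\|^2\mid\mathcal F_{b-1})\le\zeta_b$, where

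$$\zeta_b=C\big(pn^{-3}\mathbb P_N\|\phi_b\|^4\big)^{1/2}+2\kappa\|\mathbb P_N[\phi_b\phi_b^\top]-\Gamma_{b-1}\|.$$

We construct $V$ in Lemma 4 from $\mathcal D$ and separate auxiliary randomness, so it is independent of the $Z_b$.

*Step 2: a good event.* With probability tending to one, $\|\widehat\beta\|\le\lambda_B\sigma$, $|J|\le\lambda_B\sqrt n$, and the following hold for all $0\le b\le B$, with $\lambda=\lambda_b$:

$$\|W_b\|\le\lambda r_b,\qquad\|X_b-HW_b\|^2\le\lambda\zeta_b, \tag{A.5}$$

$$\|\mathbb P_1-P\|_{R_b,\delta}+\|\mathbb P_N-P\|_{R_b,\delta}\le\lambda^3(\kappa\delta)^{1/2}\quad\text{for all }\delta\in[\kappa,\lambda R_b], \tag{A.6}$$

$$\|\mathbb Q\|_{R_b,\lambda^3r_b}\le\lambda^5\kappa, \tag{A.7}$$

$$\mathbb P_N\big[\|x\|^4I(\|x\|>\lambda\sqrt p,\ |y|\le R_b\|x\|)\big]\le\kappa. \tag{A.8}$$

The bounds on $\widehat\beta$ and $|J|$ follow from Lemma 4 and Chebyshev's inequality. By (A.3), it suffices to show that each displayed statement fails with probability at most $C/\lambda$. In each case we use Markov's inequality.

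- For (A.5), use Lemma 5 and Step 1.
- For (A.6), note that $\ell=\log(eR_b/\kappa)\le2\lambda$. Divide the bound of Lemma 1 by $(\kappa\delta)^{1/2}$ and sum over the $O(\lambda)$ values $\delta=2^j\kappa\le2\lambda R_b$. The sum is at most $C\lambda^2$, and monotonicity covers the other values of $\delta$.
- For (A.7), condition on $J$ with $|J|\le\lambda_B\sqrt n$. Since $r_b/\sqrt n\le\kappa$, the mean part is at most $(|J|/n)\lambda^3r_b\le\lambda^4\kappa$. By Lemma 1, the centered part has expected supremum at most $C\lambda^{5/2}\kappa$.
- For (A.8), a $1/2$-net gives $\Pr(\|x\|>\lambda\sqrt p)\le e^{-c\lambda^2p}$. The mean of the left side is at most $2\bar fR_bP[\|x\|^5I(\|x\|>\lambda\sqrt p)]\le CR_be^{-c\lambda^2}$. Finally, $R_b=4\lambda^2e^\lambda\kappa$.

We work on this event from now on.

*Step 3: one round.* Let $\Delta(u)=(\mathbb P_1-\mathbb P_N)[x\chi_u]$. Fix $b\le B$ and write $\lambda=\lambda_b$. We claim that, for any round $j$, if $\|u_j\|\le2\lambda r_b$, then the next iterate exists and

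$$\|u_{j+1}\|\le\lambda^4r_{b+1}\le r_b,\qquad\|Hu_{j+1}-\Delta(u_j)\|\le C\lambda^5r_{b+2}. \tag{A.9}$$

Let $\|u\|\le d=\lambda^4r_{b+1}$. By (A.2) and (A.6), every subgradient of $\widetilde L_j$ at $\widehat\beta+u$ is within $C\lambda^3\kappa$ of

$$G_1(\widehat\beta+u)+G_N(\widehat\beta+u_j)-G_1(\widehat\beta+u_j)=\mathbb P_1[x\chi_u]+G_N(\widehat\beta)-\Delta(u_j).$$

Since $0\in\partial T_N(\widehat\beta)$, the same bounds give $\|G_N(\widehat\beta)\|\le2\lambda^3\kappa$. We have $R_bd\le8\lambda^6\kappa/m_{b+1}\le\kappa$, so (A.1) and (A.6) give

$$\|\mathbb P_1[x\chi_u]-Hu\|\le C\lambda^3(\kappa d)^{1/2}+CR_bd\le C\lambda^5r_{b+2}.$$

Also $\|\Delta(u_j)\|\le C\lambda^{7/2}r_{b+1}$ by (A.6). These bounds are $o(d)$ uniformly in $b$, and Lemma 3 proves (A.9).

*Step 4: the induction step.* Suppose (6) holds at some $b<B$, and write $\lambda=\lambda_b$. Then $\|u_b\|\le2\lambda r_b$, so (A.9) applies with $j=b$. By (A.6),

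$$\|\Delta(u_b)-\Delta(W_b)\|\le C\lambda^3(\kappa\lambda^7r_{b+1})^{1/2}=C\lambda^{13/2}r_{b+2}. \tag{A.10}$$

Passing from $x\chi_{W_b}$ to $\phi_{b+1}$ removes an inner and an outer part from each of two wedges. The inner parts lie in $\{|\widehat\varepsilon|\le h_{b+1}\}$, so they belong to $\mathcal A(R_b,C\lambda^2r_{b+1})$. On the outer parts, $|x^\top W_b|>\lambda^2r_b\ge\lambda\|W_b\|$. By C1 and C2, each outer part $A$ therefore satisfies

$$P[\{1+(a^\top x)^4\}I_A]\le C\lambda r_be^{-c\lambda^2}\le\kappa\qquad(\|a\|\le1),$$

and so belongs to $\mathcal A(R_b,\kappa)$. Hence (A.4), (A.6) and (A.7) give

$$\|\Delta(W_b)-X_{b+1}\|\le C\lambda^4r_{b+2}+C\lambda^5\kappa\le C\lambda^5r_{b+2}. \tag{A.11}$$

Next we bound $\zeta_{b+1}$. The same decomposition, with (A.1) and (A.6), gives

$$\|\mathbb P_N[\phi_{b+1}\phi_{b+1}^\top]-\Gamma_b\|\le C(\lambda^{7/2}r_{b+1}+\lambda^2r_{b+1}+\kappa+\lambda r_bR_b)\le C\lambda^4r_{b+1},$$

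where we used $r_bR_b\le8\lambda^2\kappa$. On the support of $\chi_{W_b}$ we have $|y|\le R_b\|x\|$, and $\mathbb P_N|\chi_{W_b}|\le C\lambda r_b$ by (A.6). With (A.8), this yields

$$\mathbb P_N\|\phi_{b+1}\|^4\le\lambda^4p^2\,\mathbb P_N|\chi_{W_b}|+\kappa\le C\lambda^5p^2r_b.$$

Since $(\kappa^3r_b)^{1/2}=\kappa r_{b+1}=r_{b+2}^2$, we obtain $\zeta_{b+1}\le C\lambda^4r_{b+2}^2$. By (A.5), $\|X_{b+1}-HW_{b+1}\|\le C\lambda^{5/2}r_{b+2}$. Combining this with (A.9)–(A.11),

$$\|u_{b+1}-W_{b+1}\|\le C\lambda_b^{13/2}r_{b+2}\le\lambda_{b+1}^7r_{b+2}.$$

The last inequality holds uniformly in $b$, because $\lambda_b\le2\lambda_{b+1}$ and $\lambda_{b+1}\ge\lambda_B\to\infty$.

*Step 5: the initial value.* Write $\lambda=\lambda_0$, which has order $\log(1/\kappa)$. By Lemma 4,

$$Hu_0=(\mathbb P_1-\mathbb P_N)[x\psi]+O_P(\lambda r_1).$$

The function $x\psi-\phi_0$ is supported on the slab $\{|\widehat\varepsilon|\le h_0\}$. Splitting the slab by the sign of $y$ gives two sets in $\mathcal A(R_0,C\lambda^2r_0)$. By (A.6) and (A.7), the integrals of this function under $\mathbb P_1-\mathbb P_N$ and $\mathbb Q$ have norm at most $C\lambda^5r_1$. Also

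$$\mathrm E\|\mathbb Q[x\psi]\|^2\le p\,\mathrm E|J|/n^2\le\kappa^{3/2}=r_1^2.$$

By (A.4), $\|Hu_0-X_0\|=O_P(\lambda^5r_1)$.

By (F1) and (A.6), $\|\mathbb P_N[\phi_0\phi_0^\top]-\Gamma_{-1}\|=O_P(\lambda^2r_0)$. Together with $\mathbb P_N\|x\|^4=O_P(p^2)$, this gives $\zeta_0=O_P(\lambda^2r_1^2)$. Thus $\|u_0-W_0\|=O_P(\lambda^5r_1)$. So (6) holds at $b=0$ with probability tending to one, and Step 4 completes the proof. ∎

### A.3. Proof of Theorem 2

Put $s=\sigma/\kappa=(K\kappa)^{-1/2}\le m_0$. Condition (7) says that $r_B/\sigma=m_B/s\to0$.

We first control the late rounds. Suppose that $M\to\infty$, $s\le M\le m_0$ and $m_B\le M^{1/4}$. Let $b_0$ be the first index with $m_{b_0}\le M^{1/2}$. Then $1\le b_0\le B-1$ and $m_{b_0}>M^{1/4}$, so (5) holds with $b_0$ in place of $B$. By the proof of Theorem 1, $\|u_{b_0}\|\le2\lambda_{b_0}r_{b_0}$ with probability tending to one. By (A.9) with $b=b_0$, all later iterates exist and stay in this ball. Hence

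$$\Pr\{\max(\|u_{B-1}\|,\|u_B\|)\le\kappa M^{3/4}\}\to1. \tag{A.12}$$

Every subsequence has a further subsequence of one of the following three types, so it suffices to treat these.

*Case I: $m_B\to\infty$ and $m_B>s^{1/4}$.* Here (5) holds. Theorem 1 and Lemmas 4 and 5 give $\|u_B\|\asymp_Pr_B$ and $\|\beta^B\|\asymp_P\sigma+r_B$. Both assertions follow.

*Case II: $s\to\infty$ and $m_B\le s^{1/4}$.* Here (7) holds. By (A.12) with $M=s$, we have $\|u_B\|=O_P(\sigma s^{-1/4})=o_P(\sigma)$. Lemma 4 then gives $\|\beta^B\|\asymp_P\sigma$.

*Case III: $m_B$ and $s$ are bounded.* Here (7) fails, and $\sigma+r_B$ has order $\kappa$. Statement (A.12) holds for every sufficiently slowly divergent $M$, so $u_B$ and $\beta^B$ are $O_P(\kappa)$. It remains to show that $\kappa/\|\beta^B-\beta_*\|=O_P(1)$ for both $\beta_*=\widehat\beta$ and $\beta_*=0$.

Fix $\eta\in(0,1)$. Apply Lemma 1 with $N$ in place of $n$, $R=1$ and $\delta=C\kappa$. Since $\sigma=O(\kappa)$, its bound is $o(\kappa)$, and so

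$$\mathbb P_N(|y-x^\top\beta_*|\le\eta\kappa)\le2\bar f\eta\kappa+o_P(\kappa).$$

Given $\mathcal D$, the master holds a uniformly random subset of size $n$. By Markov's inequality, fewer than $p/2$ of its observations lie in this slab, with probability at least $1-4\bar f\eta-o(1)$.

The basic solution $\beta^B$ fits $p$ master observations exactly. Call their index set $\mathcal I$. On the event just described,

$$\sum_{i\in\mathcal I}\{x_i^\top(\beta^B-\beta_*)\}^2=\sum_{i\in\mathcal I}(y_i-x_i^\top\beta_*)^2\ge\tfrac12p\eta^2\kappa^2.$$

Now apply Lemma 1 to hyperplanes, with $\delta=\kappa$ and $R$ a large constant multiple of $\kappa$. Since $\beta^B=O_P(\kappa)$, it gives $\|\sum_{i\in\mathcal I}x_ix_i^\top\|=O_P(p)$. As $\eta$ is arbitrary, the lower bound follows. ∎

### A.4. Proof of Theorem 3

The assumption says that $\max(s,m_B)\to\infty$. We may therefore assume that Case I or Case II holds. In Case I put

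$$Y_*=\sqrt N(V+W_B),\qquad\Omega=H^{-1}\{\tau(1-\tau)I_p+(K-1)\Gamma_{B-1}\}H^{-1},\qquad v^2=1+Kr_{B-1}.$$

Note that $pv^2=N(\sigma^2+r_B^2)$. In Case II put $Y_*=\sqrt NV$, $\Omega=\tau(1-\tau)H^{-2}$ and $v=1$.

In both cases $Y_*\sim\mathrm N(0,\Omega)$ given $\Omega$, and $\|\Omega\|=O_P(v^2)$. Theorem 1, Lemma 4 and (A.12), together with $\sigma\le1/m_0$, give

$$\|\sqrt N\beta^B-Y_*\|=O_P(\eta_n\sqrt p\,v). \tag{A.13}$$

Here $\eta_n=m_B^{-1/2+o(1)}$ in Case I and $\eta_n=s^{-1/4}$ in Case II, so $\eta_n\to0$.

*The variance estimate.* By (F1), $\|\widehat\Sigma_0-I_p\|=o_P(1)$. Since $\|\beta^0\|=o_P(h)$, Lemma 1 with $R=2h$ and $\delta=Ch$, together with C2, gives $\|\widehat\Sigma_1-H\|=o_P(1)$.

In Case I, use (A.1), (A.6), (A.9) and (6) at $b=B-1$. They give

$$\|\widehat\Gamma-\Gamma_{B-1}\|\le\|\widehat\Gamma-\Gamma(u_{B-1}-u_B)\|+C\|u_{B-1}-u_B-W_{B-1}\|=O_P(\lambda_{B-1}^7r_B)=o_P(r_{B-1}).$$

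In Case II, use (A.12) and Lemma 1 with $R=\kappa s^{3/2}$ and $\delta=C\kappa s^{3/4}$. They give $K\|\widehat\Gamma\|=O_P(K\kappa s^{3/4})=O_P(s^{-5/4})$. In both cases, therefore,

$$\|\widehat\Omega-\Omega\|=o_P(v^2).$$

Normalize $\|a\|=1$, and take $a$ independent of the whole construction. Then $a^\top Y_*/(a^\top\Omega a)^{1/2}$ is exactly standard normal. So (8) follows once we show

$$a^\top(\sqrt N\beta^B-Y_*)=o_P(v),\qquad v^2/(a^\top\Omega a)=O_P(1). \tag{A.14}$$

*Contrasts of kind (i).* We have $\mathrm E(aa^\top)\preceq(C/p)I_p$. Conditioning on everything except $a$, the first part of (A.14) follows from (A.13). The second part is immediate in Case II.

In Case I, let $\Pi$ project onto the eigenvectors of $\Gamma_{B-1}$ with eigenvalues below $\eta r_{B-1}$. Lemma 5 gives $\mathrm E\|\Pi H^{-1}a\|^2\le C/\log(1/\eta)$, while

$$a^\top\Omega a\ge c+(K-1)\eta r_{B-1}\big(\bar f^{-2}-\|\Pi H^{-1}a\|^2\big).$$

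Hence $a^\top\Omega a\ge c\eta v^2$ with probability at least $1-C/\log(1/\eta)$, as required.

*Contrasts of kind (ii).* After whitening, the law of the data is invariant under orthogonal transformations of the Gaussian block. The iterates and $\widehat\Omega$ are equivariant. So the statistic in (8) has the same law for all unit vectors $a$ supported on that block. We may take $a$ uniform among them, and this contrast is of kind (i).

*Contrasts of kind (iii).* The condition $p\le m_B^\alpha$ gives $\eta_n\sqrt p\to0$ in both cases. So (A.13) implies the first part of (A.14). The second is immediate in Case II. In Case I it follows from the lower bound on $\Gamma$ and from $\|W_{B-1}\|\asymp_Pr_{B-1}$. ∎

### A.5. Proof of Theorem 4

With the $Z_b$ of Section A.2, put $\overline W_b=\gamma^{1/2}H^{-1}\Lambda_b^{1/2}Z_b$ and $S_b=\operatorname{Cov}\overline W_b$. Then $\overline W_0=W_0$ and $\Lambda_{b+1}=\mathrm E\,\Gamma(\overline W_b)$. By induction, $\|\Lambda_b\|\le Cr_{b-1}$ and $\|S_b\|\le Cr_b^2/p$.

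Let $g,g'$ be jointly normal with mean zero, variance one and correlation $\varrho$. The Hermite expansion of $|g|$ contains only even degrees, so $0\le\operatorname{Cov}(|g|,|g'|)\le\varrho^2$. With $x'$ an independent copy of $x$, and with $0/0=0$, it follows that

$$\mathrm E\|\Gamma(\overline W_b)-\Lambda_{b+1}\|_F^2\le\bar f^2\,\mathrm E\Big[(x^\top x')^2\,\frac{|x^\top S_bx'|}{\|S_b^{1/2}x\|}\,\frac{|x^\top S_bx'|}{\|S_b^{1/2}x'\|}\Big].$$

By C1, $\mathrm E(x^\top x')^4\le Cp^2$. Conditioning on the vector in the denominator shows that each fraction has fourth moment at most $C\|S_b\|^2$. By Hölder's inequality, the right side is at most $Cp\|S_b\|\le Cr_b^2$.

Now (F2) and the Lipschitz property of $\Gamma$ give

$$\mathrm E\|W_{b+1}-\overline W_{b+1}\|^2\le\frac Cn\,\mathrm E\|\Gamma(W_b)-\Lambda_{b+1}\|_*\le C\kappa\big(\mathrm E\|W_b-\overline W_b\|+r_b/\sqrt p\big).$$

Since $B$ is fixed and $p\to\infty$, induction gives $\mathrm E\|W_B-\overline W_B\|^2=o(r_B^2)$.

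The vector $Y=\sqrt N(V+\overline W_B)$ has the stated law, because $N\gamma=K-1$. By Theorem 1 and Lemma 4,

$$\|\sqrt N\beta^B-Y\|=o_P\{\sqrt N(\sigma+r_B)\}.$$

By Theorem 2, this is $o_P(\|Y\|)$.

Finally, let $x\sim\mathrm N(0,I_p)$ be independent of $\varepsilon$. Then $H=f(0)I_p$ and $\Lambda_b=t_bI_p$, where $t_0=\tau(1-\tau)$ and

$$t_{b+1}=(2\gamma t_b/\pi)^{1/2}\,p^{-1}\mathrm E\|x\|^3=\{1+o(1)\}(2\gamma pt_b/\pi)^{1/2}.$$

Thus $t_B=\{1+o(1)\}\,t_0^{2^{-B}}(2\gamma p/\pi)^{1-2^{-B}}$, and $\operatorname{Cov}Y=\{1+o(1)\}DH^{-2}$ with $D$ as in (9).

By rotation invariance of the law of $\beta^B$, we may take $a$ uniform on the unit sphere and independent of everything else. Since $\|Y\|=O_P(\sqrt{pD})$, we get $a^\top(\sqrt N\beta^B-Y)=o_P(D^{1/2})$. This proves the last assertion. ∎
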